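# Rates of Convergence for Voting among Pre-trained Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising speeds up nearest neighbor classification by relabeling $I$ random subsamples of size $m$ in advance and letting their 1-NN predictions vote. The known regret bounds for this scheme do not improve with $I$. We determine how much voting can gain when the relabeling is arbitrary. For general distributions on $\mathbb R^d$ satisfying smoothness and margin conditions, the best possible vote behaves like one subsample of size $mI^{1/(2d+2)}$, with matching upper and lower bounds on the additional regret. In particular, subsamples of $d+1$ points can reach the oracle rate up to a logarithm, while subsamples of $d$ points are inconsistent. For regular densities the effective size is $mI^{d/(d+1)}$, which we show to be sharp up to logarithms over an explicit range of $I$. These gains require deliberately mislabeling some points: if every point carries its Bayes label, no number of subsamples improves the rate.

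## 1 Introduction

Pre-training is a standard way to shorten the prediction time of nearest neighbor (NN) classifiers. In the denoising scheme of Xue and Kpotufe [21], one draws $I$ subsamples of size $m$ from $N$ training points and replaces their labels by $k$NN predictions. A query is sent to $I$ machines, each runs a 1-NN search on its subsample, and the majority decides. The machines work in parallel, so the prediction time is governed by $m$.

Qiao, Duan and Cheng [16] combined this scheme with their divide-and-conquer bigNN classifier. Their Theorem 3 bounds the regret added by denoising by a multiple of
$$\left(\frac{d_{vc}\log(m/\delta)}{m}\right)^{\alpha_H(1+\beta)/d'}. \tag{1}$$
Here $\alpha_H$ is the Hölder exponent, $\beta$ the margin exponent, $d'$ the intrinsic dimension, $d_{vc}$ the VC dimension of balls, and $\delta$ a confidence parameter. Both papers point out that their guarantees are the same for every $I$. This leaves open whether more machines can make up for smaller subsamples, and at what exchange rate.

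Votes of 1-NN classifiers have mostly been studied with the original labels, as in bagging [3, 8, 18] and in distributed classification [6, 12, 17]. There, additional voters reduce the variance, and the bias is set by the subsample size. Signed weights can reduce the bias under higher-order smoothness [15, 18], which we do not assume. For a single set of relabeled prototypes, Györfi and Weiss [7] and Kerem and Weiss [10] obtained error and compression rates. The latter also gain by pruning prototypes far from the decision boundary. We keep the subsamples uniformly random and optimize their labels. We know of no earlier result in which the subsampling term (1) decreases with $I$, and of no lower bound for such votes that covers arbitrary relabelings.

We show that $m$ in (1) can be replaced by $mI^{1/(2d+2)}$ for data in $\mathbb R^d$. This holds under a weaker assumption than those behind (1), and under that assumption it is optimal. Since balls in $\mathbb R^d$ have VC dimension $d+1$, the gain is $I^{1/(2d_{vc})}$. Thus the VC dimension, which is only a constant factor in (1), determines the value of voting. For regular densities we find the much larger gain $I^{d/(d+1)}$.

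The proofs borrow several classical ideas. The cones are those of Stone [20]. Short inclusion–exclusion formulas go back to Naiman and Wynn [14], and we derive ours by the degree reduction of Smolensky [19]. The use of parity against votes of simple predicates is due to Minsky and Papert [13]. For densities we use the plane wave expansion, whose cost is familiar from the theory of shallow networks [2]. We combine it with a random modification on a small set, in the spirit of Menshov's correction theorem.

## 2 Background and key assumptions

Let $X$ have distribution $\mu$ with support $\mathcal X\subset\mathbb R^d$, and let $B(x,r)$ be the closed Euclidean ball. For $Y\in\{0,1\}$ put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $f=\eta-1/2$. The training set $\mathcal D$ consists of $N\ge3$ independent copies of $(X,Y)$.

### Regret

We code predictions by $\pm1$, so the Bayes classifier is $\operatorname{sgn}f$. The regret of a classifier $\hat g$ is its expected excess risk,
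$$\mathrm{Regret}(\hat g)=2\,\mathbb E\big[|f(X)|\,\mathbb 1\{\hat g(X)\ne\operatorname{sgn}f(X)\}\big].$$

### Voting classifiers

**Definition 1.** Let $m\le N$. A *voter* is built in three steps.

1. Draw a size $m'\in\{1,\dots,m\}$ from a distribution fixed in advance.
2. Draw $m'$ training points uniformly without replacement. These are the *prototypes*.
3. Label the prototypes by $\pm1$, using any randomized function of the subsample and of $\mathcal D$.

The voter predicts the label of the nearest prototype, with ties going to the smaller training index. An *$(m,I)$-vote* is the majority of $I$ voters that are i.i.d. given $\mathcal D$. A tied vote is settled by a fair coin.

Denoising is the case in which $m'=m$ and each prototype receives its $k$NN or bigNN prediction.

### Key assumptions

Let $\mathcal P$ be the class of distributions satisfying
$$|\eta(x)-\eta(x')|\le L\,\mu\big(B(x,\|x-x'\|/2)\big)^\alpha\quad\text{for all }x,x'\in\mathcal X, \tag{2}$$
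$$\mu(|f|\le t)\le C_\beta t^\beta\quad\text{for all }t>0, \tag{3}$$
where $\alpha>0$ and $\beta\ge0$. Condition (3) is the margin condition [1]. Condition (2) is the $(\alpha,L)$-smoothness used in [5, 16], with the radius halved. The two versions are equivalent up to $L$ when $\mu$ is doubling.

The bound (1) assumes that $\eta$ is $\alpha_H$-Hölder and that $\mu(B(x,r))\ge C_dr^{d'}$ for $r$ up to the diameter of $\mathcal X$. These assumptions imply (2) with $\alpha=\alpha_H/d'$, and (1) is then $m^{-\alpha(1+\beta)}$ up to a logarithm. The oracle $k$NN rate is $N^{-\alpha(1+\beta)/(2\alpha+1)}$. We write
$$\epsilon_N=(\log N/N)^{\alpha/(2\alpha+1)}.$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and the parameters of the class. In the lower bounds, $C_\beta$ is taken large enough in terms of the other parameters.

## 3 Main results

The first theorem shows that a suitable relabeling turns additional voters into resolution.

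**Theorem 1.** *For $m\ge d+1$ there is a voter, not depending on $I$, whose $(m,I)$-vote satisfies, for every $I\ge1$,*
$$\sup_{\mathcal P}\mathrm{Regret}\lesssim\epsilon_N^{1+\beta}+\big(mI^{1/(2d+2)}\big)^{-\alpha(1+\beta)}.$$

The idea is visible on the line. We would like a prototype to influence only a short interval $(l,r)$. That requires close competitors on both sides, which a small subsample rarely contains. However,
$$\mathbb 1\{l<x<r\}=\mathbb 1\{x>l\}+\mathbb 1\{x<r\}-1,$$
and each term on the right needs at most one close competitor. Different voters can supply the three terms, and the last term calls for the wrong label. In $\mathbb R^d$, every polyhedral cell has such an expansion with at most $d$ competitors in each term.

The second theorem shows that no relabeling does better, even one that knows the distribution.

**Theorem 2.** *Let $\alpha\beta\le1$. For all $N$, $m$ and $I$, every $(m,I)$-vote satisfies*
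$$\sup_{\mathcal P}\mathrm{Regret}\gtrsim\big(mI^{1/(2d+2)}\big)^{-\alpha(1+\beta)}.$$
*If $m\le d$, there is a fixed distribution in $\mathcal P$ on which the regret is bounded away from zero for all $N$ and $I$.*

Consequently the oracle rate requires
$$m\gtrsim N^{1/(2\alpha+1)}I^{-1/(2d+2)}\qquad\text{and}\qquad m\ge d+1,$$
and these conditions suffice up to the logarithm in $\epsilon_N$. The lower bound also applies to the larger $(\alpha,L)$-smooth class of [16].

The proof covers a more powerful scheme as well. If the $I$ subsamples are labeled jointly with real numbers, and the sign of the sum is predicted, the lower bound holds with $mI^{1/(d+1)}$ in place of $mI^{1/(2d+2)}$. Coordination and weighting can therefore at most double the exponent of $I$.

## 4 Further acceleration for regular densities

The distributions in Theorem 2 consist of tight clusters that distant prototypes cannot split. When $\mu$ has a regular density, the faces of large Voronoi cells pass everywhere, and voting is far more effective.

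Let $d\ge2$, $0<\alpha_H\le1$, $\alpha_H\beta\le1$ and $\alpha=\alpha_H/d$. Let $\mathcal P_{\rm den}$ consist of the distributions on $[0,1]^d$ such that:

- the density of $\mu$ lies in $[1/A,A]$;
- $\eta$ is $\alpha_H$-Hölder with constant $L$, and (3) holds;
- $|f|\ge c_0$ outside $[1/4,3/4]^d$.

The last condition excludes edge effects, and $c_0>0$ is taken small enough in the lower bounds. After a change of $L$, we have $\mathcal P_{\rm den}\subset\mathcal P$.

**Theorem 3.** *Let $M=mI^{d/(d+1)}$.*

*(i) If $m\ge d+3$ and $mI\le N$, some $(m,I)$-vote satisfies*
$$\sup_{\mathcal P_{\rm den}}\mathrm{Regret}\lesssim\epsilon_N^{1+\beta}+\left(\frac{\log^5(2mI)}{M}\right)^{\alpha(1+\beta)}.$$

*(ii) If $M^{\alpha\beta}\le m$, every $(m,I)$-vote satisfies $\sup_{\mathcal P_{\rm den}}\mathrm{Regret}\gtrsim M^{-\alpha(1+\beta)}$.*

For example, take $d=5$ and $\alpha_H=\beta=1$, and ignore logarithms. The bound (1) asks for $m=N^{5/7}$ to preserve the oracle rate. With $I=N^{3/7}$ voters, $m=N^{5/14}$ is necessary and sufficient.

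The last theorem shows that these gains come from the new labels. The exponent in (1) is sharp for denoising at every $I$, even when pre-training makes no errors.

**Theorem 4.** *If $m'=m$ and every prototype carries its Bayes label, then $\sup_{\mathcal P_{\rm den}}\mathrm{Regret}\gtrsim m^{-\alpha(1+\beta)}$ for all $N$ and $I$.*

## 5 Conclusion

A vote among $I$ subsamples of size $m$ has effective size $m$ under denoising. With the best labels it has effective size $mI^{1/(2d+2)}$ for general distributions, and about $mI^{d/(d+1)}$ for regular densities.

These are statements about rates. Our constants grow quickly with $d$, and the labels in Theorem 3 are not shown to be efficiently computable. The saving is in the work per machine, not in the total work. It remains open to remove the logarithms, to treat the ranges excluded from Theorem 3, and to find the exact exponent for jointly labeled subsamples or for a prescribed intrinsic dimension $d'$.

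## References

[1] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[3] G. Biau, F. Cérou and A. Guyader. On the rate of convergence of the bagged nearest neighbor estimate. *JMLR*, 2010.

[4] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[5] K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NIPS*, 2014.

[6] J. Duan, X. Qiao and G. Cheng. Distributed nearest neighbor classification. arXiv:1812.05005.

[7] L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*, 2021.

[8] P. Hall and R. Samworth. Properties of bagged nearest neighbour classifiers. *JRSS B*, 2005.

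[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[10] O. Kerem and R. Weiss. On error and compression rates for prototype rules. arXiv:2206.08014.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] R. Liu, G. Xu and Z. Shang. Distributed adaptive nearest neighbor classifier: algorithm and theory. arXiv:2105.09788.

[13] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[14] D. Naiman and H. Wynn. Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Ann. Statist.*, 1992.

[15] A. Okuno and H. Shimodaira. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. arXiv:2002.03054.

[16] X. Qiao, J. Duan and G. Cheng. Rates of convergence for large-scale nearest neighbor classification. *NeurIPS*, 2019.

[17] J. J. Ryu and Y.-H. Kim. One-nearest-neighbor search is all you need for minimax optimal regression and classification. arXiv:2202.02464.

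[18] R. Samworth. Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, 2012.

[19] R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity*, 1997.

[20] C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

[21] L. Xue and S. Kpotufe. Achieving the time of 1-NN, but the accuracy of $k$-NN. *AISTATS*, 2018.

---

# Supplement

## S.1 Notations and preliminary results

The *edge* $e(x)$ is the expected prediction of one voter given $\mathcal D$, and its *advantage* is $a(x)=e(x)\operatorname{sgn}f(x)$. Let $\mathrm{err}(x)$ be the probability, given $\mathcal D$, that the vote differs from $\operatorname{sgn}f(x)$. Then
$$\mathrm{err}\ge\tfrac12-\sqrt I\max(a,0),\qquad\text{and}\qquad \mathrm{err}\le\min\{e^{-Ia^2/2},\,1-a\}\ \text{ if }a\ge0. \tag{S.1}$$
The lower bound follows from Pinsker's inequality, by comparison with $I$ fair coins. The upper bounds are Hoeffding's and Markov's inequalities.

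We describe a relabeling by giving each prototype a *mean label* in $[-1,1]$. Its label is then a random sign with that mean. Let $\mu_N$ be the empirical distribution of the covariates.

**Lemma 1.** *For distributions in $\mathcal P$, there are an estimate $\hat f$ with $|\hat f|\le1/2$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim\epsilon_N^{1+\beta}$ on which, for all $x,x'\in\mathcal X$,*
$$|f(x)-f(x')|\le C_1\big\{\mu_N(B(x,\|x-x'\|/2))^\alpha+\epsilon_N\big\},\qquad|\hat f(x)-f(x)|\le C_1\epsilon_N. \tag{S.2}$$

*Proof.* By the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1], with probability at least $1-N^{-1-\beta}$ every ball satisfies $\mu(B)\le2\mu_N(B)+C\log N/N$. With (2), this gives the first bound.

At a training point, let $\hat f$ be the average of $Y_i-1/2$ over its $k=\lceil N\epsilon_N^{1/\alpha}\rceil$ nearest neighbors. The first bound shows that the bias is $O(\epsilon_N)$. By Hoeffding's inequality and a union bound, the noise is $O(\sqrt{\log N/k})=O(\epsilon_N)$ at all training points, with probability at least $1-N^{-1-\beta}$. At other points, use the value at the nearest training point and apply the first bound again. ∎

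**Lemma 2.** *Let $H_1,\dots,H_K$ be open or closed halfspaces in $\mathbb R^d$. There are coefficients with $|c_S|\le2^{(d+1)K}$ such that*
$$\prod_{i=1}^K\mathbb 1_{H_i}=\sum_{|S|\le d}c_S\prod_{i\in S}\mathbb 1_{H_i}.$$

*Proof.* Write $H_i$ as $\{l_i>0\}$ or $\{l_i\ge0\}$ with $l_i$ affine. Any $d+1$ indices contain a nonempty set $T$ for which $\sum_{i\in T}\lambda_il_i$ equals a constant $c$, with all $\lambda_i\ne0$.

Consider the membership pattern "$x\in H_i$ exactly when $\lambda_i>0$" on $T$, and the opposite pattern. The first forces $c\ge0$, the second forces $c\le0$, and at least one of these inequalities is strict. So one of the two patterns never occurs.

Expanding the indicator of that pattern expresses $\prod_{i\in T}\mathbb 1_{H_i}$ as a signed sum of fewer than $2^{d+1}$ shorter products. Every product of more than $d$ indicators can thus be shortened. At most $K$ rounds of shortening give the claim. ∎

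We also use an elementary estimate. A uniform $n$-subset of a set of size $P\le N$ avoids $r$ given elements with probability
$$\text{at most }e^{-rn/N},\qquad\text{and at least }e^{-4rn/N}\ \text{ if }P-n\ge N/2\text{ and }r\le N/4. \tag{S.3}$$

## S.2 Proof for Theorem 1

We may assume that $N$ is large. We may also assume $m\le N/4$, since otherwise $m$ can be replaced by $\lfloor N/4\rfloor$. We work on $\mathcal E$, conditionally on $\mathcal D$.

For training points $z,z'$, let $H(z,z')$ be the set of queries at which $z$ beats $z'$ as nearest neighbor. If their locations differ, this is an open or closed halfspace. Put $V_z(U)=\bigcap_{z'\in U}H(z,z')$.

**Step 1: fences.** Partition $\mathbb R^d\setminus\{0\}$ into $K=K(d)$ cones of angular diameter at most $10^\circ$. Choose $c_1\le1/(8K)$ with $C_1(Kc_1)^\alpha\le1/2$, and set
$$k_z=\lfloor c_1N|\hat f(z)|^{1/\alpha}\rfloor.$$
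Call a training point $z$ *active* if $|\hat f(z)|>4C_1\epsilon_N$ and $k_z\ge1$.

For active $z$, translate the cones to $z$. In each cone containing at least $k_z$ training points, the $k_z$ nearest to $z$ form a *fence*. Denote the fences by $F_i$, $i\in\mathcal A$. Let $F_0$ be the set of remaining training points other than $z$. We claim that
$$\text{if }U\text{ meets every fence, then }\operatorname{sgn}f=\operatorname{sgn}\hat f(z)\text{ on }V_z(U)\cap\mathcal X. \tag{S.4}$$

Let $x\in V_z(U)\cap\mathcal X$ and $r=\|x-z\|$. The case $r=0$ follows from (S.2), so let $r>0$. Suppose $B(x,r/2)$ contains at least $Kk_z$ training points. Then one cone contains $k_z$ of them and therefore has a fence.

Any $z'$ in this fence has $0<s:=\|z'-z\|\le3r/2$, and $z'-z$ makes an angle of at most $40^\circ$ with $x-z$. Since $2\cos40^\circ>3/2$,
$$\|x-z'\|^2\le r^2+s(s-2r\cos40^\circ)<r^2.$$
This contradicts $x\in V_z(U)$. Hence $\mu_N(B(x,r/2))\le Kk_z/N$, and (S.2) gives
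$$|f(x)-\hat f(z)|\le\tfrac12|\hat f(z)|+2C_1\epsilon_N<|\hat f(z)|.$$
This proves (S.4).

**Step 2: the labels.** Draw $j$ uniformly from $\{0,\dots,d\}$ and take $m'=m-d+j$. Put $n_0=m-d-1$. For a prototype $z$, the set $U$ of other prototypes has $n_0+j$ elements. Inactive prototypes get mean label zero.

Let $A_0=\max\{2d+2,4\log(2K)\}$. An active $z$ is *wide* if $mk_z>A_0N$, and *narrow* otherwise. A wide prototype gets mean label $\operatorname{sgn}\hat f(z)$ if $U$ meets every fence, and zero otherwise.

Now let $z$ be narrow. For $S\subset\mathcal A$ with $|S|=j$, let $E_S$ be the event that $U$ consists of one point from each $F_i$, $i\in S$, and $n_0$ points from $F_0$. Given $j$ and that $z$ is drawn, its probability is
$$p_j=\frac{k_z^j\binom{|F_0|}{n_0}}{\binom{N-1}{n_0+j}}\ \ge\ \Big(\frac{(m-d)k_z}{N}\Big)^je^{-4KA_0}\ \gtrsim\ \Big(\frac{mk_z}N\Big)^d.$$
Here we used (S.3), $m-d\ge m/(d+1)$ and $mk_z/N\le A_0$.

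On $E_S$, draw an auxiliary uniform point from each fence that $U$ misses. These points are used only to compute the label. We now have one point $z_i$ in every fence. Let $c_S$ be the coefficient from Lemma 2 for the halfspaces $H(z,z_i)$, $i\in\mathcal A$, with one expansion fixed for each tuple $(z_i)$. Give $z$ the mean label
$$\operatorname{sgn}\hat f(z)\,\frac{m-d}{m'}\,\frac{\lambda_z}{p_j}\,c_S,\qquad\lambda_z=c\Big(\frac{mk_z}N\Big)^d,$$
where $c$ is small enough that this lies in $[-1,1]$. If no $E_S$ occurs, the mean label is zero.

**Step 3: cancellation.** Write the contribution of $z$ to $e(x)$ as $w_z(x)\operatorname{sgn}\hat f(z)$. For wide $z$,
$$w_z(x)=\mathbb P(z\text{ is the nearest prototype to }x,\ U\text{ meets every fence}).$$

For narrow $z$, let $U^*$ consist of an independent uniform point $z_i$ from each fence and a uniform $n_0$-subset $U_0$ of $F_0$. Given $j$, the point $z$ is drawn with probability $m'/N$. Therefore
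$$
\begin{aligned}
w_z(x)&=\frac{(m-d)\lambda_z}{(d+1)N}\,\mathbb E\Big[\mathbb 1_{V_z(U_0)}(x)\sum_{|S|\le d}c_S\prod_{i\in S}\mathbb 1_{H(z,z_i)}(x)\Big]\\
&=\frac{(m-d)\lambda_z}{(d+1)N}\,\mathbb P\big(x\in V_z(U^*)\big).
\end{aligned}\tag{S.5}
$$

In both cases $w_z\ge0$. By (S.4), $w_z(x)>0$ implies $\operatorname{sgn}\hat f(z)=\operatorname{sgn}f(x)$. Thus
$$a(x)=\sum_zw_z(x)\ge0\qquad\text{for all }x\in\mathcal X.$$

**Step 4: the size of the advantage.** Let $|f(x)|\ge C_2\epsilon_N$ and $t=c_2|f(x)|^{1/\alpha}$, with $C_2$ large and $c_2$ small. The *rank* of $z$ is the number of training points that beat it at $x$.

If $z$ has rank at most $tN$, then (S.2) gives $|\hat f(z)|\ge|f(x)|/2$. Because $N\epsilon_N^{1/\alpha}\ge1$, such a point is active and has $k_z\ge2tN$. In particular, it beats at least half of each of its fences at $x$.

Suppose such a $z$ is wide, so that $n_0\ge m/2$. Given $m'$ and that $z$ is the nearest prototype, $U$ is a uniform subset of the points that $z$ beats. By (S.3), it misses some fence with probability at most
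$$Ke^{-mk_z/(4N)}\le\min\{1/2,\ Ke^{-mt/2}\}. \tag{S.6}$$

Put $t'=\min(t,1/m)$. At least $t'N$ points have rank at most $t'N$.

- If such a point is wide, (S.3) and (S.6) give $w_z(x)\gtrsim m/N$.
- If it is narrow, (S.3) gives $\mathbb P(x\in V_z(U^*))\ge2^{-K}e^{-4}$, and (S.5) gives $w_z(x)\gtrsim(m/N)(mt')^d$.

Summing over these points,
$$a(x)\gtrsim\min(1,mt)^{d+1}. \tag{S.7}$$

If $2mt>A_0$, all points of rank at most $tN$ are wide. The subsample misses all of them with probability at most $e^{-mt/2}$, so (S.6) yields $1-a(x)\le Ce^{-mt/2}$. After increasing $C$, this also holds when $2mt\le A_0$.

**Step 5: the regret.** Let $M=mI^{1/(2d+2)}$. By (S.1),
$$\mathrm{err}(x)\le\min\big\{e^{-cI\min(1,mt)^{2d+2}},\,Ce^{-mt/2}\big\}\le C'e^{-c'\sqrt{Mt}}.$$
For the last step, the first exponent is $c(Mt)^{2d+2}$ when $mt\le1$, while $\max(I,mt)\ge\sqrt{Mt}$ when $mt>1$.

The event $\mathcal E^c$ and the region $|f|\le\max(C_2\epsilon_N,M^{-\alpha})$ contribute $O(\epsilon_N^{1+\beta}+M^{-\alpha(1+\beta)})$ to the regret. Splitting the rest into dyadic shells of $|f|$ and using (3) bounds its contribution by
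$$C\sum_{i\ge0}(2^iM^{-\alpha})^{1+\beta}\exp(-c\,2^{i/(2\alpha)})\lesssim M^{-\alpha(1+\beta)}.\qquad∎$$

## S.3 Proof for Theorem 2

**The distribution.** Let $M=mI^{1/(2d+2)}$ and $\delta_j=2^{-j}$. Let $J$ be the least integer with $\delta_J^{1/\alpha}\le1/(8M)$, and put $\epsilon=\delta_J$.

Take $n=\lfloor\epsilon^{\beta-1/\alpha}\rfloor\ge1$ *boxes*. Box $b$ is the set of $2^d$ vertices
$$v_b+\zeta\prod_{i=1}^d\{0,2^{-i}\},$$
where $v_b$ lies in the unit ball and $\zeta>0$ is small. Each box has mass $q=\epsilon^\beta/n$, spread evenly over its vertices, so that $\epsilon^{1/\alpha}\le q\le1/(4M)$. On a box let $f=\kappa\epsilon\chi$, where $\chi=\pm1$ is the parity of the vertex and $\kappa$ is a small constant.

If $\beta>0$, add for each $0\le j<J$ an atom at distance about $10^{J-j}$ from the origin. It has mass $\delta_j^\beta-\delta_{j+1}^\beta$ and $f=\kappa\delta_j$. Say that this atom has level $j$ and that box vertices have level $J$.

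We have $\mu(|f|\le t)\le(t/\kappa)^\beta$, which is (3). To check (2), let $j$ be the smaller of the levels of $x$ and $x'$, so that $|f(x)-f(x')|\le2\kappa\delta_j$. If $x$ has level $j$, its own mass is $\gtrsim\delta_j^{1/\alpha}$. Otherwise $B(x,\|x-x'\|/2)$ contains all points of level above $j$, whose mass is $\delta_{j+1}^\beta\ge\delta_{j+1}^{1/\alpha}$. Hence (2) holds for small $\kappa$.

Place the $v_b$ and the atoms in general position. We require that none is equidistant from two others, and that no $v_b-v_{b'}$ with $b\ne b'$ is orthogonal to the difference of two distinct vertices of a box. For small $\zeta$, all vertices of a box then rank the support points outside that box in the same order, and after the vertices of the box itself.

**A voter needs $d+1$ prototypes to see parity.** A voter with no prototype in a box is constant on it. For vertices $x$ and $z\ne z'$ of one box,
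$$\|x-z\|^2-\|x-z'\|^2=\zeta^2\sum_{i:\,z_i\ne z_i'}\pm4^{-i}.$$
The first term determines the sign, so the comparison between $z$ and $z'$ depends on one coordinate of $x$.

If the box holds between $1$ and $d$ prototypes, each of their cells therefore depends on at most $d-1$ coordinates. It follows that a voter with at most $d$ prototypes in the box is orthogonal to $\chi$ there, whatever its labels.

**The regret.** Let $p_b$ be the probability, given $\mathcal D$, that box $b$ holds at least $d+1$ prototypes. The average of $a$ over the box is at most $p_b$, so some vertex has $a\le p_b$. Unconditionally, the prototypes of a subsample of given size are i.i.d. from $\mu$. Hence
$$\mathbb Ep_b\le(mq)^{d+1}\le\frac1{16\sqrt I}.$$
By (S.1), the expected sum of $\mathrm{err}$ over the box is at least $7/16$. The regret is therefore at least
$$n\cdot2\kappa\epsilon\cdot2^{-d}q\cdot\tfrac7{16}\asymp\epsilon^{1+\beta}\asymp M^{-\alpha(1+\beta)}.$$

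If $m\le d$, then $p_b=0$. The construction with $J=1$ then gives a constant lower bound.

For jointly chosen real labels, take $M=mI^{1/(d+1)}$. With probability at least $15/16$, none of the $I$ subsamples has $d+1$ prototypes in a given box. The sum of their predictions is then orthogonal to $\chi$, so it is zero or has the wrong sign at some vertex. The same calculation applies. ∎

## S.4 Proof for Theorem 3(i)

We first construct labels using knowledge of the distribution, and remove that knowledge in the last step. Let $p$ be the density of $\mu$, and let $\ell=c\,m^{-1/d}$ with $c$ small.

**Lemma 3.** *There is $T=T(d)$ with the following property. Let $x_0\in[1/4,3/4]^d$, and let*
$$\Psi(x)=\int_{S^{d-1}}G(u,\langle u,x-x_0\rangle)\,du$$
*be supported in $B(x_0,\ell)$, where $G$ is continuously differentiable and $|G|+\ell|\partial_tG|\le1$ for $|t|\le T\ell$. For $m$ i.i.d. prototypes from $\mu$, there are real labels whose expected 1-NN prediction is $\Psi(x)$ at every $x$. These labels are bounded by a constant and vanish outside $B(x_0,2\ell)$.*

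*Proof.* Use coordinates with $x_0=0$ and $\ell=1$, in which $p\asymp1/m$. Write $H_{u,t}=\{x:\langle u,x\rangle<t\}$.

Let $W=\bigcap_{i=1}^{d+1}H_{u_i,t_i}$ be a random simplex. Its facet parameters are uniform in small neighborhoods of those of a fixed regular simplex, chosen so that $B(0,3)\subset W\subset B(0,T)$. Independently, let $(u,t)$ be uniform on $S^{d-1}\times[0,T+1]$, and let $z$ be uniform in $B(-u,1/2)$.

The point $z$ lies in $W\cap H_{u,t}$, at distance between $1/2$ and $T+3$ from each of the $d+2$ hyperplanes. Let $z_0,\dots,z_{d+1}$ be its reflections in them. Up to its boundary, the Voronoi cell of $z$ among these points is $W\cap H_{u,t}$. All the points lie in $B_*=B(0,2T+8)$, and prototypes outside $B_*$ do not change the cell.

For fixed $z$, the reflection map $(u,t)\mapsto z+2(t-\langle u,z\rangle)u$ is injective on the range in use. Its Jacobian is $2^d(t-\langle u,z\rangle)^{d-1}\ge2$. So the tuple $(z,z_0,\dots,z_{d+1})$ determines all the halfspaces and has a bounded density $\varrho$.

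For small $c$, the ball $B_*$ lies in the support and $\mu(B_*)\le1/(2m)$. Let $\omega(u,t)$ be a bounded function. When exactly $d+3$ prototypes lie in $B_*$, give each such prototype $z$ the label
$$\sum\frac{\omega(u,t)\,\varrho(z,z_0,\dots,z_{d+1})}{\frac{m!}{(m-d-3)!}\,(1-\mu(B_*))^{m-d-3}\,p(z)\prod_ip(z_i)}.$$
The sum runs over the orderings of the other $d+2$ prototypes in $B_*$ for which $\varrho>0$. All other labels are zero. The labels are $O(\|\omega\|_\infty)$, and the expected prediction at $x$ is
$$\mathbb P(x\in W)\;\mathbb E\big[\omega(u,t)\mathbb 1_{H_{u,t}}(x)\big]. \tag{S.8}$$

For $\|x\|\le T$,
$$G(u,\langle u,x\rangle)=G(u,0)+\int_0^T\Big\{(\partial_tG)(u,t)\big(1-\mathbb 1_{H_{u,t}}(x)\big)-(\partial_tG)(u,-t)\big(1-\mathbb 1_{H_{-u,t}}(x)\big)\Big\}dt.$$
The halfspaces with $t\in(T,T+1]$ supply the constant function on $B(0,T)$. Integrating over $u$, we find $\omega$ with $\|\omega\|_\infty\lesssim1$ such that the second factor in (S.8) equals $\Psi$ on $B(0,T)$. The first factor is $1$ on the support of $\Psi$ and $0$ outside $B(0,T)$. ∎

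**Step 1: a target with the right sign almost everywhere that matters.** Put $\Lambda=\log(2mI)$, and define $\Gamma$ and $h$ by
$$\Gamma^{d+1}=c_3I/\Lambda^5,\qquad h=\ell/\Gamma,$$
with $c_3$ small. If $\Gamma<2$, Theorem 1 already gives the result. Otherwise it suffices to attain regret $O(\epsilon_N^{1+\beta}+h^{\alpha_H(1+\beta)})$.

For each $j\ge0$ with $h_j:=2^jh\le\ell/2$, let $\mathcal N_j$ be a maximal $h_j/2$-separated subset of the shell
$$\{x:\ 2Lh_j^{\alpha_H}<|f(x)|\le2L(2h_j)^{\alpha_H}\}.$$
These shells lie in $[1/4,3/4]^d$ because $\ell$ is small. For $y\in\mathcal N_j$, the function $f$ has constant sign on $B(y,h_j)$ and satisfies $|f|\le5Lh_j^{\alpha_H}$ there.

Fix a smooth radial function $\psi\ge0$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$. Set
$$\Psi(x)=\sum_j\sum_{y\in\mathcal N_j}\xi_y\operatorname{sgn}f(y)\,\psi\Big(\frac{x-y}{h_j}\Big).$$
If $2^j>\Gamma^{(d-1)/(2d)}$, let $\xi_y=1$. For the other scales put $\theta_j=2^{-j(d+1)}$, and let the $\xi_y$ be independent, equal to $1-1/\theta_j$ with probability $\theta_j$ and to $1$ otherwise. These variables have mean zero and variance at most $1/\theta_j$.

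Let $\Sigma$ be the union of the balls $B(y,h_j)$ with $\xi_y\ne1$. Outside $\Sigma$, the product $\Psi\operatorname{sgn}f$ is nonnegative, and it is at least $1$ on the shells. The balls of one scale have bounded overlap, and $\alpha_H(1+\beta)\le2<d+1$. Hence (3) gives
$$\mathbb E\int_\Sigma|f|\,d\mu\lesssim\sum_j\theta_jh_j^{\alpha_H(1+\beta)}\lesssim h^{\alpha_H(1+\beta)}. \tag{S.9}$$

**Step 2: realizing the target.** Fourier inversion in polar coordinates gives
$$\psi(x)=\int_{S^{d-1}}\varphi(\langle u,x\rangle)\,du,\qquad\varphi(t)=c_d\int_{\mathbb R}|\tau|^{d-1}\hat\psi(\tau e_1)e^{i\tau t}\,d\tau.$$
All derivatives of $\varphi$ are bounded. Two integrations by parts give $|\varphi(t)|+|\varphi'(t)|\lesssim(1+|t|)^{-2}$.

Assign each $y$ to a nearest point $x_0$ of a maximal $\ell/2$-separated subset of $[1/4,3/4]^d$. The part of $\Psi$ assigned to $x_0$ is supported in $B(x_0,\ell)$. It has the form in Lemma 3, with
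$$G(u,t)=\sum_j\sum_y\xi_y\operatorname{sgn}f(y)\,\varphi\Big(\frac{t-\langle u,y-x_0\rangle}{h_j}\Big).$$

Let $\Gamma_j=\ell/h_j$. A slab of width $h_j$ contains $O(\Gamma_j^{d-1})$ of these points $y\in\mathcal N_j$. For fixed $(u,t)$, the scale-$j$ part of either $G$ or $\ell\,\partial_tG$ is therefore a sum $\sum_y\xi_yb_y$ with
$$|b_y|\lesssim\Gamma_j,\qquad\sum|b_y|\lesssim\Gamma_j^d,\qquad\sum b_y^2\lesssim\Gamma_j^{d+1}.$$

At a nonrandom scale, the sum is $O(\Gamma_j^d)=O(\Gamma^{(d+1)/2})$. At a random scale, it has mean zero and variance $O(\Gamma^{d+1})$, and each term is $O(\Gamma2^{jd})=O(\Gamma^{(d+1)/2})$.

There are $O(m)$ points $x_0$ and $O(\Lambda)$ scales. The sums are Lipschitz in $(u,t/\ell)$ with constants polynomial in $\Gamma$. Bernstein's inequality and a union bound over a grid of polynomial size give, with probability at least $3/4$,
$$|G|+\ell|\partial_tG|\lesssim\Lambda^2\Gamma^{(d+1)/2}\qquad\text{for all }x_0,\ u\text{ and }|t|\le T\ell.$$

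Using Markov's inequality in (S.9), fix $\xi$ for which this holds and $\int_\Sigma|f|\,d\mu\lesssim h^{\alpha_H(1+\beta)}$. Apply Lemma 3 at each $x_0$ and add the labels. The balls $B(x_0,2\ell)$ have bounded overlap, so after scaling we obtain mean labels in $[-1,1]$ with expected prediction $\gamma\Psi$, where
$$\gamma\asymp\Lambda^{-2}\Gamma^{-(d+1)/2},\qquad I\gamma^2\asymp\Lambda/c_3.$$

**Step 3: subsampling from the data.** For subsamples of size $m$ from $\mathcal D$, the edge $U(x)$ of these labels is a U-statistic of order $m$. Its kernel lies in $[-1,1]$ and its mean is $\gamma\Psi(x)$. Hoeffding's inequality for U-statistics [9] and $mI\le N$ give
$$\mathbb P(|U(x)-\gamma\Psi(x)|>s)\le2e^{-\lfloor N/m\rfloor s^2/2}\le2e^{-Is^2/2}.$$

Use the size distribution of Section S.2. Average the mean labels of that section with the present ones, taking the latter to be zero when $m'<m$. The advantage is
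$$a(x)=\frac{a_1(x)}2+\frac{U(x)\operatorname{sgn}f(x)}{2(d+1)},$$
where $a_1$ is the advantage from Section S.2 and is nonnegative on $\mathcal E$.

Let $x\notin\Sigma$ satisfy $|f(x)|>\max(2Lh^{\alpha_H},C_2\epsilon_N)$. If $x$ lies in a shell, then $\Psi(x)\operatorname{sgn}f(x)\ge1$. Otherwise $|f(x)|\gtrsim\ell^{\alpha_H}$, so (S.7) gives $a_1(x)\gtrsim1$ on $\mathcal E$, while $\Psi(x)\operatorname{sgn}f(x)\ge0$.

In both cases $a(x)\gtrsim\gamma$, except with probability $\mathbb P(\mathcal E^c)+2e^{-cI\gamma^2}$. By (S.1) and (3), the regret is
$$O\big(\epsilon_N^{1+\beta}+h^{\alpha_H(1+\beta)}+e^{-cI\gamma^2}\big).$$
The last term is negligible when $c_3$ is small.

**Step 4: choosing the labels from the data.** Given $\mathcal D$, a relabeling with this size distribution is a finite list of mean labels. Choose the list minimizing
$$\int_{[0,1]^d}|\hat f(x)|\;\mathbb P\big(\text{the vote at }x\ne\operatorname{sgn}\hat f(x)\mid\mathcal D\big)\,dx.$$
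This criterion depends only on the data and is continuous in the list. On $\mathcal E$, the density bounds, (S.2) and (3) show that the criterion and the conditional regret bound each other, up to a constant factor and an additive $O(\epsilon_N^{1+\beta})$. The minimizer therefore inherits the bound of Step 3. ∎

## S.5 Proof for Theorem 3(ii)

**A family of distributions.** Let $\mu$ be uniform and let $h$ be small. Take a cube $Q_0\subset[0.4,0.6]^d$ whose side $R$ is an even multiple of $h$, with $R^d\asymp h^{\alpha_H\beta}$. Tile it by cubes $Q$ of side $h$, and give each tile a sign $s_Q$. Define
$$f(x)=\kappa s_Q\operatorname{dist}(x,\partial Q)^{\alpha_H}\ \text{ on }Q,\qquad f(x)=\kappa\operatorname{dist}(x,Q_0)^{\alpha_H}\ \text{ outside }Q_0. \tag{S.10}$$

This function is Hölder with constant $2\kappa$. The set $\{|f|\le\kappa r^{\alpha_H}\}$ has measure $O(R^dr/h)$ for $r\le h$, and $O(R^d+r^d)$ for $h\le r\le1$. Both are $O(r^{\alpha_H\beta})$. So for small $\kappa$, every choice of signs gives a member of $\mathcal P_{\rm den}$.

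Set $h=\theta M^{-1/d}$, with $\theta$ a small constant. The constants below do not depend on $\theta$ until it is fixed. The hypothesis $M^{\alpha\beta}\le m$ gives $mR^d\gtrsim\theta$.

Group the tiles into $n=(R/h)^d/2$ pairs $(Q_i,Q_i+he_1)$. Give the $i$th pair the signs $(\sigma_i,-\sigma_i)$, where the $\sigma_i$ are independent fair signs. Fix an offset $v\in[-h/4,h/4]^d$. Let $x_i$ be the center of $Q_i$ plus $v$, and let $x_i'=x_i+he_1$.

**Two geometric estimates.** Consider the Voronoi cells of $m'\le m$ uniform points. If $x_i$ and $x_i'$ lie in different cells, the two smallest distances from $x_i$ to the prototypes differ by at most $2h$. This has probability at most
$$Cm'^2h\int_0^\infty r^{2d-2}e^{-cm'r^d}\,dr\lesssim hm^{1/d}. \tag{S.11}$$

Next, suppose the cell of a prototype $z$ meets $Q_0$, and let $s=\operatorname{dist}(z,Q_0)>0$. By convexity, the cell contains a point of $[0,1]^d$ at distance exactly $s$ from $z$. The open ball of radius $s$ about that point contains no prototype. It contains an open ball of radius $s/2$ centered at one of the $O(1)$ points of a fixed $s/2$-net of $\partial B(z,s)\cap[0,1]^d$.

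Given $z$, this has probability $O(e^{-cm's^d})$. Integrating over $z$,
$$\mathbb E\,\#\{\text{cells meeting }Q_0\}\lesssim mR^d+1\lesssim mR^d/\theta. \tag{S.12}$$

For a cell $V$, let $n_V$ be the number of pairs $(x_i,x_i')$ with exactly one point in $V$. By Cauchy–Schwarz, (S.11) and (S.12),
$$\mathbb E\sum_V\sqrt{n_V}\lesssim\big(\theta^{-1}mR^d\cdot nhm^{1/d}\big)^{1/2}\asymp n\,\theta^{d/2}I^{-1/2}. \tag{S.13}$$

**Many pairs have a small advantage.** Condition on the training covariates, which are independent of $\sigma$. Let $\mathcal G$ be the set of vectors $g=(e(x_i)-e(x_i'))_{i\le n}$ arising from all possible relabelings with the given size distribution. Since labels are bounded by $1$,
$$\sup_{g\in\mathcal G}\sum_i\sigma_ig_i\le\mathbb E_{\rm subsample}\sum_V\Big|\sum_i\sigma_i\big(\mathbb 1_V(x_i)-\mathbb 1_V(x_i')\big)\Big|.$$
The expectation of the right side is at most $\mathbb E\sum_V\sqrt{n_V}$.

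Put $\gamma=1/(2\sqrt I)$ and $\phi(s)=\max\{-1,\min(1,s/\gamma)\}$. The contraction inequality [11, Section 4.2] states that applying a $\lambda$-Lipschitz function coordinatewise multiplies such a Rademacher average by at most $\lambda$. With (S.13), it gives
$$\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_i\phi(g_i)\le C\theta^{d/2}n\le n/2,$$
once $\theta$ is fixed small enough.

For the relabeling actually used, $\sigma_ig_i=a(x_i)+a(x_i')$. If $n_*$ pairs have $\sigma_ig_i\le\gamma$, then $\sum_i\sigma_i\phi(g_i)\ge n-2n_*$. Hence $\mathbb En_*\ge n/4$. By (S.1), each of these pairs contains a point with $\mathrm{err}\ge1/4$.

Finally, $|f|\gtrsim h^{\alpha_H}$ at all $x_i$ and $x_i'$. Integrating over $v$ shows that the regret, averaged over $\sigma$, is at least a constant times
$$nh^d\cdot h^{\alpha_H}\asymp h^{\alpha_H(1+\beta)}\asymp M^{-\alpha(1+\beta)}.\qquad∎$$

## S.6 Proof for Theorem 4

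Use (S.10) with $h=\theta m^{-1/d}$. Index the tiles by $\{0,\dots,R/h-1\}^d$, and make a tile negative exactly when all its indices are multiples of $\lceil1/\theta\rceil$. The centers of negative tiles are at least $m^{-1/d}$ apart, and these tiles make up at least a fraction $\lceil1/\theta\rceil^{-d}$ of $Q_0$.

For $x$ in a negative tile, the nearest prototype has a negative Bayes label with probability at most
$$Cm\int_{\{f<0\}}e^{-cm\|x-z\|^d}\,dz\le C'mh^d=C'\theta^d.$$
Fix $\theta$ so that this is at most $1/4$. By Markov's inequality, the probability that at least half of the $I$ voters predict $-1$ is at most $1/2$, whatever $I$ is. The vote is thus wrong with probability at least $1/2$ throughout the interiors of the negative tiles, and
$$\mathrm{Regret}\gtrsim R^dh^{\alpha_H}\asymp m^{-\alpha(1+\beta)}.\qquad∎$$
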